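# A note on the optimal linear rate of forward-backward methods with relative errors in the proximal step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite strongly convex minimization when proximal steps are computed only up to the relative and absolute error criterion of Barré, Taylor and Bach. We give a new accelerated method and a lower bound for all deterministic methods. Together they determine the optimal linear rate as a function of the step size and the tolerances, except in one regime with very loose tolerances and short steps. For ill-conditioned problems and steps of order $1/L$, the known rate exponent is at least doubled. Relative errors below $3/5$ then leave the optimal error-free rate unchanged, and this threshold is sharp. We also improve the known bounds for convex objectives and for purely proximal methods.

## 1 Introduction

This note concerns the problem
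$$\min_{x\in\mathbb R^n}\ F(x)=f(x)+g(x),$$
where $f$ is convex and $L$-smooth, and $g$ is closed, proper and $\mu$-strongly convex with $\mu\ge0$. Gradients of $f$ are exact. The proximal operator of $g$ with step size $\lambda$ is approximated by a subroutine, which stops according to the criterion of [1] with relative tolerances $\sigma,\zeta\in[0,1)$. We ask how fast a method using this subroutine can be. The answer involves
$$q=\frac{\mu}{L+\mu},\qquad s=\sqrt{1-(1-\sigma^2)(1-\zeta^2)},\qquad \gamma=\frac{1-s}{1+s},$$
and, with $\eta=(1-\zeta^2)\lambda$,
$$m(\lambda)=\mu+\frac{1-s}{\eta},\qquad M(\lambda)=\mu+\frac{1+s}{\eta},\qquad \chi(\lambda)=\frac{m(\lambda)}{M(\lambda)}=\frac{1-s+\eta\mu}{1+s+\eta\mu}\ge\gamma .$$
We call $s$ the error level. It equals $\sigma$ when $\zeta=0$.

**Relation to previous works.** Relative criteria of this kind go back to Solodov and Svaiter [2], and were combined with acceleration in [3, 4]. Our starting point is the method of Barré, Taylor and Bach [1, Theorem 6]. With its largest guaranteed step, its bound on $F(x_N)-F(x_\star)$ contracts by about $1-\sqrt{(1-s^2)q}$ per iteration. For $\mu=0$, it gives $2L\|x_0-x_\star\|^2/((1-s^2)N^2)$. Related strongly convex schemes appear in [5, 6], and the cost of the inner iterations is studied in [7].

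More is known for exact proximal steps. Ushiyama [8] gained a factor $\sqrt2$ in the exponent. The Prox-ITEM method of Upadhyaya, Berg Thomsen, Dieuleveut and Taylor [9], which extends [10, 11], reaches the factor $(1-\sqrt q)^2$. This is optimal by [12]. For $\mu=0$, OptISTA [13] reaches the optimal leading constant known from the smooth case [14, 15]. These analyses do not cover errors in the proximal step. We know of no matching bounds under relative errors when $\mu>0$.

Several ingredients are borrowed. The part of our potential that involves $f$ comes from [14, 11]. Tracking the distance to a primal-dual solution is central to projective splitting [16] and also occurs in [9]. The effective step $\lambda/(1+\sigma)$ appears in the optimized proximal point method of [17]. The lower bound uses geometric sequences and resisting oracles in the tradition of [18, 19, 20]. Products of two condition numbers also arise in decentralized optimization [21].

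**Paper organization and contribution.** For $\mu>0$ and a step size $\lambda$, let
$$\rho_\star=\max\left\{1-\sqrt q,\quad 1-\sqrt{\frac{\mu}{M(\lambda)}},\quad \frac{1-\sqrt{q\chi(\lambda)}}{1+\sqrt{q\chi(\lambda)}}\right\}.\tag{1}$$
Our main result combines Corollary 8 and Theorem 10.

> Suppose that $s\le 4/5$ or $q\le\chi(\lambda)$. Over all deterministic methods using $N$ gradients and $N$ relatively inexact proximal steps of size $\lambda$, the best worst-case value of $(F(\hat x)-F(x_\star))/\|x_0-x_\star\|^2$ is $\Theta(\rho_\star^{2N})$, with constants independent of $N$.

The condition $q\le\chi(\lambda)$ holds for every $s$ once $\eta\ge(1+s)/L$. For such steps of order $1/L$, and as $q\to0$, the contraction factors compare as follows.

| Method | Proximal step | Factor, to first order |
|---|---|---|
| [1] | error level $s$ | $1-\sqrt{1-s^2}\,\sqrt q$ |
| Prox-ITEM [9] (longer steps) | exact | $1-2\sqrt q$ |
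| This note (optimal) | error level $s$ | $1-\min\{2,4\sqrt\gamma\}\sqrt q$ |

The exponent of [1] is thus multiplied by $\min\{2/\sqrt{1-s^2},\,4/(1+s)\}\in[2,5/2]$. For $s<3/5$ and small $q$, we have exactly $\rho_\star=1-\sqrt q$. For $s>3/5$, no method with steps $o(1/\mu)$ attains this value. Formula (1) also shows that sufficiently long steps, for which the criterion is more demanding, restore it for every $s<1$.

Section 2 reformulates the error criterion. Section 3 presents the method, which also accepts absolute errors and $\mu=0$. Section 4 proves the lower bounds, and Section 5 treats $f=0$. Unlike [1], we assume that an upper bound $L$ on the smoothness constant is known.

**Notations.** We write $\mathcal F_{\mu,L}$ for the class of $\mu$-strongly convex $L$-smooth functions, $f'$ for a gradient, and $h^*$ for a Fenchel conjugate. Throughout, $h=g-\frac\mu2\|\cdot\|^2$, $x_\star$ is a minimizer of $F$, $w_\star=-f'(x_\star)$, and $R=\|x_0-x_\star\|$.

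## 2 Background results

### 2.1 Smooth convex functions

We use two known facts.

**Proposition 1** ([19, Theorem 2.1.5]). *If $f\in\mathcal F_{0,L}$, then for all $x,y$,*
$$f(y)\ge f(x)+\langle f'(x),y-x\rangle+\tfrac1{2L}\|f'(x)-f'(y)\|^2 .$$

**Proposition 2** ([12, Corollary 3] and [15]). *Consider a deterministic method in $\mathbb R^{2N+1}$ that evaluates $(\varphi,\varphi')$ at most $N$ times and returns $\hat x$. Over all $\varphi\in\mathcal F_{\mu',L'}$ and all starting points within distance $1$ of a minimizer:*

- *if $0<\mu'<L'$, the worst-case distance from $\hat x$ to the minimizer is at least $(\mu'/L')^{1/4}(1-\sqrt{\mu'/L'})^N$;*
- *if $\mu'=0$, the worst-case objective gap is at least $(1-o(1))L'/N^2$.*

### 2.2 Approximate proximal points

**Definition 3.** A *query* is a triple $(p,\ell,\lambda)$ with $p,\ell\in\mathbb R^n$ and $\lambda>0$. A pair $(x,v)$ is an *answer with absolute tolerance* $\xi\ge0$ if
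$$\|x-p+\lambda(v+\ell)\|^2+2\lambda(1+\lambda\mu)\,\epsilon\le\sigma^2\|x-p\|^2+\zeta^2\lambda^2\|v+\ell\|^2+\lambda\xi,\tag{2}$$
where $u=v-\mu x$ and $\epsilon=h(x)+h^*(u)-\langle x,u\rangle\ge0$.

This is the primal-dual test of [1, Section 3] for approximating $\mathrm{prox}_{\lambda g}(p-\lambda\ell)$. In [1] the subroutine is called with $\ell=f'(p)$. We call it with other vectors $\ell$ too.

Increasing $\sigma$ or $\zeta$ weakens (2), so varying tolerances are covered by their upper bounds. When $s=0$, we require $\xi=0$ and set $\xi/s=0$. Purely absolute errors are covered by taking any $\sigma>0$.

For $0<m\le M$, define
$$S_{m,M}(d,e)=\frac{\langle e-md,\,Md-e\rangle}{m+M}=\langle d,e\rangle-\frac{\|e\|^2+mM\|d\|^2}{m+M}.$$

**Lemma 4.** *Let $d=p-x$, $e=u+\ell+\mu p$, $m=m(\lambda)$ and $M=M(\lambda)$. Then (2) is equivalent to*
$$(1+\lambda\mu)\epsilon\le(1+\eta\mu)S_{m,M}(d,e)+\xi/2.\tag{3}$$
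*If moreover $0<m'\le m$, $M'\ge M$, $m'<M'$ and $1\le\nu\le\frac{M'+m'}{M'-m'}$, then (2) implies*
$$\epsilon\le\nu S_{m',M'}(d,e)+\frac{\xi}{2s}.\tag{4}$$

*Proof.* Put $G=v+\ell=e-\mu d$. Then
$$\|\lambda G-d\|^2-\sigma^2\|d\|^2-\zeta^2\lambda^2\|G\|^2=\lambda\eta\Big\langle G-\tfrac{1-s}\eta d,\ G-\tfrac{1+s}\eta d\Big\rangle=-2\lambda(1+\eta\mu)S_{m,M}(d,e),$$
which gives (3). If $s=0$, then (3) forces $\epsilon=0$ and $e=md$, and (4) follows.

Let $s>0$, and put $\delta=\frac{M-m}{M+m}=\frac s{1+\eta\mu}$ and $\delta'=\frac{M'-m'}{M'+m'}\ge\delta$. The two expressions
$$\frac{S_{m,M}(d,e)}\delta=\langle e-md,d\rangle-\frac{\|e-md\|^2}{M-m}=\langle Md-e,d\rangle-\frac{\|Md-e\|^2}{M-m}$$
show that this quotient is nondecreasing in $M$ and nonincreasing in $m$. Since $\lambda\ge\eta$, (3) therefore gives
$$\frac\epsilon\delta\le \frac{S_{m',M'}(d,e)}{\delta'}+\frac\xi{2s}.$$
Multiplying by $\nu\delta'\in[\delta,1]$ and using $\epsilon\ge0$ proves (4). ∎

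### 2.3 Primal and dual gaps

For a vector $w$, define
$$\psi(x)=h(x)-h(x_\star)-\langle w-\mu x_\star,x-x_\star\rangle,\qquad \bar\psi(u)=h(x_\star)+h^*(u)-\langle u,x_\star\rangle .$$
We always have $\bar\psi\ge0$, and $\psi\ge0$ when $w=w_\star$. For every $w$,
$$\psi(x)+\bar\psi(u)=\langle x-x_\star,\,u-w+\mu x_\star\rangle+\epsilon.\tag{5}$$
The next lemma is used only to start and finish a run with a fixed step size.

**Lemma 5.** *There is a constant $\Gamma=\Gamma(L,\mu,\lambda,\sigma,\zeta)$ such that every answer to $(p,f'(p),\lambda)$ satisfies*
$$F(x)-F(x_\star)+\bar\psi(u)\le\Gamma\,(\|p-x_\star\|^2+\xi).$$

*Proof.* Take $w=w_\star$, $X=p-x_\star$ and $W=f'(x_\star)-f'(p)-\mu X$. Then $\langle X,W\rangle\le0$ and $\|W\|\le(L+\mu)\|X\|$. By (5) and (3),
$$\psi(x)+\bar\psi(u)=\langle X-d,W+e\rangle+\epsilon\le\langle X,e\rangle-\langle W,d\rangle-\frac{\|e\|^2+mM\|d\|^2}{m+M}+\frac\xi2 .$$
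Young's inequality gives
$$\psi(x)+\bar\psi(u)+\frac{mM\|d\|^2}{2(m+M)}\le(m+M)\Big(\frac14+\frac{(L+\mu)^2}{2mM}\Big)\|X\|^2+\frac\xi2 .$$
The claim follows because $F(x)-F(x_\star)\le\psi(x)+\frac{L+\mu}2\|X-d\|^2$. ∎

## 3 A primal-dual inexact accelerated forward-backward method

The method maintains an estimate $(z_k,w_k)$ of $(x_\star,w_\star)$. It corrects both components after each gradient and after each proximal step. The error of the estimate is measured by
$$Q_{A,B}(X,V)=(1+\mu B)\|X\|^2+(A-B)\langle X,V\rangle+\beta A\|V\|^2,$$
whose Hessian acts on pairs of vectors through the matrix
$$H(A,B)=\begin{pmatrix}2(1+\mu B)&A-B\\A-B&2\beta A\end{pmatrix}.$$
Gradient steps increase $A$ and proximal steps increase $B$. The cross term therefore changes sign at every half-step.

Fix $\beta\in\{\frac1{2L},\frac1L\}$ and $c\in(0,4\beta)$. Define $t_0=0$, $t_1=1$, $t_{k+1}=(2+c\mu)t_k-t_{k-1}$, and
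$$A_k=ct_k^2,\qquad B_k=ct_kt_{k+1},\qquad a_k=A_k-A_{k-1},\qquad b_k=B_k-B_{k-1},\qquad r_k=\frac{t_{k-1}}{t_k}.$$
For $k\ge1$, put $C_k=(t_{k+1}-t_{k-1})/2$ and $P_k=c\mu t_k/2$. Then $t_{k+1}-t_k=C_k+P_k$, $\ t_k-t_{k-1}=C_k-P_k\ge1$, and
$$b_k=2ct_kC_k,\qquad 1+\mu B_k=(t_{k+1}-t_k)^2,\qquad C_k^2-P_k^2=1+\mu A_k.\tag{6}$$
The second identity holds at $k=0$ and propagates because $4C_kP_k=\mu b_k$. The third follows by subtracting $\mu(B_k-A_k)=2P_k(C_k+P_k)$ from the second. Consequently,
$$\det H(A_k,B_{k-1})=(4\beta-c)A_k(C_k-P_k)^2,\qquad \det H(A_k,B_k)=(4\beta-c)A_k(C_k+P_k)^2,\tag{7}$$
so both matrices are positive definite.

### 3.1 Algorithm

Terms with a zero coefficient are omitted throughout. In particular, $y_0$ is never needed.

---

**Input:** $x_0$; parameters $\beta,c$; positive sequences $\{M_k\}$ and $\{\lambda_k\}$; tolerances $\sigma,\zeta,\{\xi_k\}$; a vector $u_0\in\operatorname{dom}h^*$, needed only if $J_1>1$.

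**Initialization:** $z_0=x_0$, $w_0=0$.

**Run:** For $k=1,2,\dots$, set $\kappa_k=cA_kM_k/b_k$, $\ K_k=\max\{1,\kappa_k\}$ and $J_k=\max\{1,1/\kappa_k\}$.

*Forward step.*
$$y_k=\frac{a_k}{A_k}z_{k-1}+\frac{A_{k-1}}{A_k}\Big(y_{k-1}-\frac{f'(y_{k-1})+w_{k-1}}L\Big),\qquad G_k=f'(y_k)+w_{k-1},$$
$$\binom{\bar z_k}{\bar w_k}=\binom{z_{k-1}}{w_{k-1}}-H(A_k,B_{k-1})^{-1}\binom{a_kG_k}{(2\beta a_k+A_{k-1}/L)\,G_k}.$$

*Backward step.* Set
$$p_k=\frac{\bar z_k+(K_k-1)x_{k-1}}{K_k},\qquad \omega_k=\frac{\bar w_k-\mu\bar z_k+(J_k-1)u_{k-1}}{J_k}.$$
Obtain an answer $(x_k,v_k)$ to the query $(p_k,\,-\omega_k-\mu p_k,\,\lambda_k)$ with absolute tolerance $\xi_k$. With $u_k=v_k-\mu x_k$, $\ d_k=p_k-x_k$ and $e_k=u_k-\omega_k$, set
$$\binom{z_k}{w_k}=\binom{\bar z_k}{\bar w_k}-b_kH(A_k,B_k)^{-1}\binom{J_ke_k+\mu K_kd_k}{-K_kd_k}.$$

---

Each iteration uses one new gradient and one query. For a comparison vector $w$, let
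$$\phi_k=f(y_k)-f(x_\star)+\langle w,y_k-x_\star\rangle-\tfrac1{2L}\|f'(y_k)+w\|^2,$$
$$Q_k=Q_{A_k,B_k}(z_k-x_\star,w_k-w),\qquad \bar Q_k=Q_{A_k,B_{k-1}}(\bar z_k-x_\star,\bar w_k-w).$$
Note that $Q_0=R^2$. By Proposition 1, $\phi_k\ge0$ when $w=w_\star$.

**Theorem 6.** *Let $w=w_\star$ if $\beta=1/L$, and let $w$ be arbitrary if $\beta=1/(2L)$. Put $\vartheta=\frac{c(1+\beta\mu)}{\beta(4+c\mu)}<1$. Suppose that, at iteration $k\ge1$,*

- *(C1) $c\le2\beta-(2\beta-1/L)r_k$;*
- *(C2) $(1+2\beta\mu)r_{k+1}\le1$;*
- *(C3) $\vartheta M_k\le m(\lambda_k)$ and $M(\lambda_k)\le M_k$.*

*Then*
$$A_k\phi_k+\bar Q_k\le A_{k-1}\phi_{k-1}+Q_{k-1}\tag{8}$$
*and*
$$b_kK_k\psi(x_k)+b_kJ_k\bar\psi(u_k)+Q_k\le b_k(K_k-1)\psi(x_{k-1})+b_k(J_k-1)\bar\psi(u_{k-1})+\bar Q_k+b_kK_kJ_k\frac{\xi_k}{2s}.\tag{9}$$

We prove the theorem in Section 3.2, after deriving rates from it.

For $\mu>0$, we aim at a factor $\rho\in(0,1)$ by choosing
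$$\beta=\frac1L,\qquad c=\frac{(1-\rho)^2}{\mu\rho},\qquad\text{and we write}\quad T=\frac{1-\rho}{1+\rho}.\tag{10}$$
Then $t_k=(\rho^{-k}-\rho^k)/(\rho^{-1}-\rho)$, $\ r_k\le\rho$ and $\vartheta=T^2/q$. Conditions (C1) and (C2) hold for all $k$ provided that
$$(1-\rho)^2\le q\le T.\tag{11}$$
Indeed, these two inequalities are equivalent to $c\le(2-\rho)/L$ and $(1+2\mu/L)\rho\le1$. Under (11), minimizing $Q_{A_N,B_N}$ over its second argument gives
$$Q_N\ge\Big(1-\frac{cL}4\Big)\Big(\frac{\rho^{-N}+\rho^{N+1}}{1+\rho}\Big)^2\|z_N-x_\star\|^2\ge\frac{\|z_N-x_\star\|^2}{6\rho^{2N}},\tag{12}$$
where we used $(2+\rho)/(4(1+\rho)^2)\ge3/16$.

The first tuning uses short steps and has explicit constants.

**Corollary 7.** *Let $\mu>0$, $q\le\gamma$ and $\rho=\max\big\{1-\sqrt q,\ \frac{1-\sqrt{q\gamma}}{1+\sqrt{q\gamma}}\big\}$. Use (10) and*
$$M_k=\frac{t_{k+1}}{ct_k},\qquad \lambda_k=\frac{1+s}{(1-\zeta^2)(M_k-\mu)}.\tag{13}$$
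*Then $(1-\zeta^2)\lambda_k\le(1+s)/L$, and for all $N\ge1$,*
$$\|z_N-x_\star\|^2\le6\rho^{2N}\Big(R^2+\sum_{k=1}^NB_k\frac{\xi_k}{2s}\Big).$$

*Proof.* Here $T=\min\{\sqrt q/(2-\sqrt q),\sqrt{q\gamma}\}\ge q$, so (11) holds. The step size bound follows from $M_k\ge1/(c\rho)\ge L+\mu$. Condition (C3) holds because $M(\lambda_k)=M_k$ and $\vartheta\le\gamma\le\chi(\lambda_k)$.

With (13), we have $K_k=B_k/b_k$ and $J_k=1$, so $b_k(K_k-1)=B_{k-1}$. Summing (8) and (9) and dropping the terms $b_k\bar\psi(u_k)\ge0$ yields
$$A_N\phi_N+B_N\psi(x_N)+Q_N\le R^2+\sum_{k=1}^NB_k\frac{\xi_k}{2s}.\tag{14}$$
Now apply (12). ∎

To pass to objective values, take an answer $\hat x$ to $(z_N,f'(z_N),(1-\sigma^2)/L)$. By [1, Corollary 7] with one iteration, $F(\hat x)-F(x_\star)\le\frac{L}{2(1-s^2)}\|z_N-x_\star\|^2+\frac\xi2$. Without absolute errors, this gives
$$F(\hat x)-F(x_\star)\le\frac{3LR^2}{1-s^2}\,\rho^{2N}.$$

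The second tuning works for any prescribed step size.

**Corollary 8.** *Let $\mu>0$ and $\lambda_k=\lambda$, and write $m,M,\chi$ for their values at $\lambda$. Use (10) with*
$$\rho=\max\Big\{\rho_\star,\frac{1-\chi}{1+\chi}\Big\},\qquad M_k=\bar M=\max\{M,\mu(1+\rho)^2\}.$$
*If $q>T$, keep this $\rho$ and increase $L$ until $q=T$. Obtain $u_0$ from an answer to $(x_0,f'(x_0),\lambda)$ with tolerance $\xi_0$. Let $\hat x$ be an answer to $(z_N,f'(z_N),\lambda)$ with tolerance $\xi_{N+1}$. Then*
$$F(\hat x)-F(x_\star)\le\Gamma'\Big(\rho^{2N}R^2+\sum_{k=0}^{N+1}\rho^{2(N-k)}\xi_k\Big),$$
*where $\Gamma'$ depends only on $L,\mu,\lambda,\sigma,\zeta$. If $s\le4/5$ or $q\le\chi$, then $\rho=\rho_\star$.*

*Proof.* The choice of $\rho$ gives
$$(1-\rho)^2\le\min\{q,\mu/M\},\qquad T^2\le q\chi,\qquad T\le\chi .$$
These inequalities survive the replacement of $q$ by $T$, because $(1-\rho)^2=4T^2/(1+T)^2\le T$. Hence (11) holds. Condition (C3) follows from $\vartheta M\le m$ and $\vartheta\mu(1+\rho)^2=\mu(1-\rho)^2/q\le\mu\le m$.

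Next we check that (9) telescopes. By (6),
$$b_k\kappa_k=c\bar MA_k,\qquad \frac{b_k}{\kappa_k}=\frac{4C_k^2}{\bar M}=\frac4{\bar M}+\frac{\mu(1+\rho)^2}{\rho\bar M}A_k .$$
Since $\mu(1+\rho)^2\le\bar M\le\mu/(1-\rho)^2$, both sequences increase by at most $a_{k+1}/\rho$ from $k$ to $k+1$. Moreover $a_{k+1}/\rho\le b_{k+1}$, because $B_k-A_k/\rho=c(1-\rho^{2k})/(\rho^{-1}-\rho)$ is increasing. Therefore
$$b_{k+1}(K_{k+1}-1)\le b_kK_k,\qquad b_{k+1}(J_{k+1}-1)\le b_kJ_k .$$
Also $\kappa_1=c\bar M/(\rho+\rho^{-1})<1$, so $K_1=1$. All gaps are nonnegative, and summing (8) and (9) gives
$$Q_N\le R^2+b_1J_1\bar\psi(u_0)+\sum_{k=1}^Nb_kK_kJ_k\frac{\xi_k}{2s}.$$
Here $b_kK_kJ_k=\max\{b_k\kappa_k,b_k/\kappa_k\}=O(\rho^{-2k})$. The bound follows from (12) and two applications of Lemma 5.

Finally, $\rho=\rho_\star$ exactly when $T_\star=(1-\rho_\star)/(1+\rho_\star)\le\chi$. If $q\le\chi$, this follows from $T_\star\le\sqrt{q\chi}$. For the other case, let $\theta=\sqrt{\mu/M}$. Then $T_\star\le\theta/(2-\theta)$, $\ \chi=\gamma+(1-\gamma)\theta^2$, and
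$$(2-\theta)\chi-\theta=(1-\theta)\big[2\gamma-(1-\gamma)\theta(1-\theta)\big].\tag{15}$$
This is nonnegative when $\gamma\ge1/9$, that is, when $s\le4/5$. ∎

The third tuning needs no strong convexity.

**Corollary 9.** *Let $\mu=0$, $\beta=1/(2L)$ and $c=\min\{1,2\gamma\}/L$, and use (13). For all $N\ge1$, the point $\hat x_N=\frac{(N+1)x_N+(N-1)x_{N-1}}{2N}$ satisfies*
$$F(\hat x_N)-F(x_\star)\le\frac{LR^2}{\min\{1,2\gamma\}N^2}+\sum_{k=1}^N\frac{k(k+1)}{N^2}\,\frac{\xi_k}{2s}.$$

*Proof.* Here $t_k=k$ and $\vartheta=cL/2\le\gamma$, so (C1)–(C3) hold. Thus (14) holds for every $w$. Call its right-hand side $\Lambda$. Using (14) at $N$, and then (14) at $N-1$ together with (8), we get
$$A_N\phi_N+B_N\psi(x_N)\le\Lambda,\qquad A_N\phi_N+B_{N-1}\psi(x_{N-1})\le\Lambda .$$
Since $B_N+B_{N-1}=2A_N$ and $\psi$ is convex, averaging gives $\phi_N+\psi(\hat x_N)\le\Lambda/A_N$. The iterates do not depend on $w$, so we may take $w=-f'(\hat x_N)$. Proposition 1 then gives $\phi_N+\psi(\hat x_N)\ge F(\hat x_N)-F(x_\star)$. ∎

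The first term improves on [1, Corollary 9] by a factor of at least $\min\{2/(1-s^2),\,4/(1+s)^2\}>1$.

### 3.2 Proof of Theorem 6

Each half-step is a weighted sum of inequalities followed by a completion of squares. If $H=H(A,B)$ is positive definite, then for pairs of vectors $Z$ and $Y=(Y_1,Y_2)$,
$$Q_{A,B}(Z)-\langle Y,Z\rangle=Q_{A,B}(Z-H^{-1}Y)-Q^*_{A,B}(Y),\tag{16}$$
where
$$Q^*_{A,B}(Y)=\frac{\beta A\|Y_1\|^2-(A-B)\langle Y_1,Y_2\rangle+(1+\mu B)\|Y_2\|^2}{\det H}.$$
We drop the index $k$ from $A,a,b,r,C,P,K,J,G,d,e$.

*Forward step.* Let $D_i=f'(y_i)+w$. We add two inequalities.

- With weight $a$:
$$\phi_k\le\langle D_k,y_k-x_\star\rangle-\beta\|D_k\|^2.$$
This is convexity of $f$ if $\beta=1/(2L)$, and Proposition 1 if $\beta=1/L$ and $w=w_\star$.
- With weight $A_{k-1}$, by Proposition 1:
$$\phi_k-\phi_{k-1}\le\big\langle D_k,\ y_k-y_{k-1}-\tfrac1L(D_k-D_{k-1})\big\rangle .$$

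Put $X=z_{k-1}-x_\star$, $V=w_{k-1}-w$ and $\tau=a\beta+A_{k-1}/L$. Since $D_k=G-V$, the definition of $y_k$ turns the sum into
$$A\phi_k-A_{k-1}\phi_{k-1}\le I_f:=\langle G-V,\ aX+a\beta V-\tau G\rangle .$$
Let $Y=(aG,(a\beta+\tau)G)$. Expanding and using (16),
$$Q_{k-1}-I_f=Q_{A,B_{k-1}}(X,V)-\langle Y,(X,V)\rangle+\tau\|G\|^2=\bar Q_k+\tau\|G\|^2-Q^*_{A,B_{k-1}}(Y).$$
With $j=(2\beta-1/L)r^2\ge0$, we have
$$A-B_{k-1}=ct_k(C-P),\quad a=(1+r)ct_k(C-P),\quad a\beta+\tau=A(2\beta-j),\quad \tau=A\big(\beta(1+r^2)-j\big).$$
By (6) and (7), $\tau\|G\|^2-Q^*_{A,B_{k-1}}(Y)$ therefore equals $\frac{A\|G\|^2}{4\beta-c}$ times
$$(4\beta-c)\big(\beta(1+r^2)-j\big)-\beta c(1+r)^2+c(1+r)(2\beta-j)-(2\beta-j)^2=(2\beta r+j)(2\beta r-j-cr).$$
This is nonnegative by (C1), which proves (8).

*Backward step.* Let $\epsilon$ be the Fenchel gap of the $k$th answer, and $U=u_k-w+\mu x_\star$. We add (5), with weight $b$, to two consequences of the Fenchel–Young inequality.

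- With weight $b(K-1)$: $\quad\psi(x_k)-\psi(x_{k-1})\le\langle x_k-x_{k-1},U\rangle+\epsilon$.
- With weight $b(J-1)$: $\quad\bar\psi(u_k)-\bar\psi(u_{k-1})\le\langle x_k-x_\star,u_k-u_{k-1}\rangle+\epsilon$.

Now put $X=\bar z_k-x_\star$, $V=\bar w_k-w$, $\hat d=Kd$ and $\hat e=Je$. Because $(K-1)(J-1)=0$, the right-hand side of the sum is $I_h+bKJ\epsilon$, where
$$I_h=b\big\langle x_k-x_\star+(K-1)(x_k-x_{k-1}),\ U+(J-1)(u_k-u_{k-1})\big\rangle=b\langle X-\hat d,\ V-\mu X+\hat e\rangle .$$
The last equality uses the definitions of $p_k$ and $\omega_k$. Expanding and using (16),
$$\bar Q_k-I_h=Q_k+\mathcal R,\qquad \mathcal R=b\langle\hat d,\hat e\rangle-b^2Q^*_{A,B_k}(\hat e+\mu\hat d,-\hat d).$$
It remains to prove that $\mathcal R\ge bKJ\big(\epsilon-\xi_k/(2s)\big)$.

Let $\delta=\det H(A,B_k)$, $\ \alpha=1+\mu(1+\beta\mu)A$ and $\pi=B_k-(1+2\beta\mu)A$. Condition (C2) says that $\pi\ge0$. The formula for $Q^*$ gives
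$$\mathcal R=\frac b\delta\Big[(\delta+b\pi)\langle\hat d,\hat e\rangle-b\beta A\|\hat e\|^2-b\alpha\|\hat d\|^2\Big].\tag{17}$$
From (6), we have $c\alpha=c(C^2-P^2)+4\beta P^2$ and $b\pi=2AC\big(c(C+P)-4\beta P\big)$. With (7), these yield
$$\delta+b\pi=A(4\beta C^2+c\alpha),\qquad 4\beta C^2-c\alpha=(4\beta-c)(C^2-P^2).\tag{18}$$
Define
$$\nu=\frac{\delta+b\pi}\delta\ge1,\qquad \vartheta_k=\frac{c\alpha}{4\beta C^2},\qquad \hat M=\frac b{cA}.$$
Since $C^2=1+\mu(1+c\mu/4)A$ and $c<4\beta$, we have $0<\vartheta_k\le\vartheta$. By (18),
$$\nu\,\frac{1-\vartheta_k}{1+\vartheta_k}=\frac{C-P}{C+P}\le1 .\tag{19}$$
Finally, $b^2=4cAC^2$ gives $\frac{\delta+b\pi}{b\beta A}=(1+\vartheta_k)\hat M$ and $\frac{\alpha}{\beta A}=\vartheta_k\hat M^2$. As $\hat MK/J=M_k$, (17) becomes
$$\mathcal R=b\nu\,S_{\vartheta_k\hat M,\hat M}(Kd,Je)=bKJ\,\nu\,S_{\vartheta_kM_k,M_k}(d,e).$$
By (C3) and (19), Lemma 4 applies with $m'=\vartheta_kM_k$ and $M'=M_k$. This gives the required bound on $\mathcal R$ and proves (9). ∎

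## 4 Lower complexity bounds

### 4.1 Oracle model and optimality

A method is deterministic and knows $L,\mu,\sigma,\zeta$. It makes at most $N$ evaluations of $(f,f')$ and at most $N$ queries, in any order and with arbitrary arguments. It then returns a point $\hat x$. No span condition is imposed.

Each query receives some answer satisfying (2) with $\xi=0$, together with the values $g(x)$ and $\epsilon$. Let $\mathcal E_N$ be the infimum over methods of the worst-case value of $F(\hat x)-F(x_\star)$. The worst case is over all dimensions, all problems with $R\le1$, and all valid answers.

**Theorem 10.**

*(i) Let $\mu>0$, and let all queries use the step $\lambda$. Then*
$$\mathcal E_N\ge\tfrac\mu2(1-\rho_\star)\rho_\star^{2N}.$$
*If $s\le4/5$ or $q\le\chi(\lambda)$, then $\mathcal E_N=\Theta(\rho_\star^{2N})$. If steps may be chosen adaptively in $(0,\lambda]$, the lower bound holds with the second term of (1) removed.*

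*(ii) Let $\mu=0$, with arbitrary steps. Then $\mathcal E_N\ge(1-o(1))L/N^2$. If $s>0$ and $\gamma(2N+1)^2>1$, then also*
$$\mathcal E_N\ge \frac{L}{16\gamma(2N+1)^2}.$$

By (i), the exponent in Corollary 7 is optimal to first order in $\sqrt q$ among methods with steps $o(1/\mu)$. By (ii), Corollary 9 has the optimal leading constant for $s\le1/3$. For all $s$, its leading constant is optimal up to a universal factor.

The new ingredient is the following bound, in which only the queries are counted.

**Proposition 11.** *Let $\chi\in(0,1)$ and $\mu\le L_0<L_1\le L+\mu$ with $L_0>0$. Define $\rho$ by*
$$\frac{1-\rho}{1+\rho}=\sqrt{\chi L_0/L_1}.$$
*Consider a method making $N$ queries, all with $\chi(\lambda)\le\chi$, and $N'$ evaluations of $(f,f')$, in dimension $n\ge4N+N'+5$. There are a problem with $R=1$ and valid answers for which $F(\hat x)-F(x_\star)\ge\frac{L_0}2\rho^{2N}$.*

*Proof of Theorem 10.* For (i), we treat the three terms of (1) in turn, using $F(\hat x)-F(x_\star)\ge\frac\mu2\|\hat x-x_\star\|^2$.

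For the first term, take $g=\frac\mu2\|\cdot\|^2$ and $f=\varphi-g$ with $\varphi\in\mathcal F_{\mu,L+\mu}$. Exact answers reveal nothing about $\varphi$, whatever the step size. Proposition 2 applies.

For the second term, let $\bar\lambda=1/(M(\lambda)-\mu)$ and $\varphi\in\mathcal F_{\mu/(1+\bar\lambda\mu),\,1/\bar\lambda}$. Take $f=0$ and $g=(\varphi^*-\frac{\bar\lambda}2\|\cdot\|^2)^*$. The function in parentheses is convex and $1/\mu$-smooth, so $g$ is $\mu$-strongly convex. Moreover, $\varphi$ is the Moreau envelope of $g$ with parameter $\bar\lambda$, so they have the same minimizer. Answer a query by
$$v=\varphi'(p-\bar\lambda\ell),\qquad x=p-\bar\lambda(\ell+v).$$
Then $\epsilon=0$ and $e=M(\lambda)d$, so (3) holds. This answer and the value $g(x)=\varphi(p-\bar\lambda\ell)-\frac{\bar\lambda}2\|v\|^2$ are determined by one evaluation of $(\varphi,\varphi')$. Proposition 2 applies with $\mu'/L'=\mu/M(\lambda)$.

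For the third term, apply Proposition 11 with $L_0=\mu$ and $L_1=L+\mu$. Shorter steps are covered because $\chi(\lambda)$ is nondecreasing in $\lambda$. If $\chi(\lambda)=1$, the third term is below the first and can be ignored. The matching upper bound is Corollary 8.

For (ii), the first claim is Proposition 2 with $g=0$. For the second, note that $\chi(\lambda)=\gamma$ for all $\lambda$. Apply Proposition 11 with $L_1=L$ and $L_0=L/(\gamma(2N+1)^2)$. Then $\rho=N/(N+1)$ and $\rho^{2N}\ge1/8$. ∎

### 4.2 Proof of Proposition 11

We minimize a quadratic over a subspace. We construct nested spaces $V_k$ such that gradients at points of $V_k$ stay in $V_k$, while each query in $V_k$ has a valid answer in $V_{k+1}$.

*The nested spaces.* Put
$$r=\frac{1-\sqrt\chi}{1+\sqrt\chi},\qquad\rho_0=\frac{\rho-r}{1-r\rho},\qquad\text{so that}\quad\frac{1-\rho_0}{1+\rho_0}=\sqrt{L_0/L_1}.$$
In the space of square-summable sequences, with basis $\mathbf e_0,\mathbf e_1,\dots$, consider the unit vectors
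$$\mathbf a=\sqrt{1-r^2}\,(r^i)_{i\ge0},\qquad \mathbf b=\sqrt{1-\rho^2}\,(\rho^i)_{i\ge0}.$$
Let $\mathbf a^k,\mathbf b^k$ be obtained by setting their first $k$ entries to zero. Their norms are $r^k$ and $\rho^k$. For every $k$, the squared cosine of their angle is
$$\frac{(1-r^2)(1-\rho^2)}{(1-r\rho)^2}=1-\rho_0^2.$$
Let $E_k=\operatorname{span}\{\mathbf e_i:i<k\}$, $\ E=E_N+\operatorname{span}\{\mathbf a,\mathbf b\}$ and $\mathcal H=E\times E$. For $0\le k\le N$, define
$$\mathbf n_k=\frac{(\mathbf a^k,\mathbf a^k)}{\sqrt2\,r^k},\qquad V_k=(E_k\times E_k)\oplus\mathbb R\mathbf n_k .$$
These spaces are nested. Let $Y_k=V_{k+1}\cap V_k^\perp$ for $k<N$ and $Y_N=V_N^\perp$, so that $\mathcal H=V_0\oplus Y_0\oplus\dots\oplus Y_N$.

*The quadratic.* Put $x^\circ=(\mathbf b,0)$ and $u^\circ=(0,\mathbf b)$. The projections of $x^\circ-u^\circ$ and $x^\circ+u^\circ$ onto $V_k^\perp$ have squared norms $2\rho^{2k}$ and $2\rho_0^2\rho^{2k}$. Taking differences, the projections $x,u$ of $x^\circ,u^\circ$ onto any $Y_k$ satisfy $\|x+u\|=\rho_0\|x-u\|$. Swapping the two factors of $\mathcal H$ preserves $Y_k$, so $\|x\|=\|u\|$. Hence
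$$\langle x,u\rangle=-\frac{2\sqrt{L_0L_1}}{L_0+L_1}\|x\|^2,\qquad\text{and so}\qquad\Big\|\sqrt{L_0L_1}\,u+\frac{L_0+L_1}2x\Big\|=\frac{L_1-L_0}2\|x\| .$$
Two vectors of equal norm are exchanged by a reflection or by the identity. There is therefore a symmetric orthogonal map $O_k$ of $Y_k$ such that
$$\Sigma_k=\frac{L_0+L_1}2I+\frac{L_1-L_0}2O_k\qquad\text{satisfies}\qquad\Sigma_kx=-\sqrt{L_0L_1}\,u.$$
Let $\Sigma$ equal $\Sigma_k$ on $Y_k$ and $L_0I$ on $V_0$, and set
$$\varphi(x)=\tfrac12\langle x-x^\circ,\Sigma(x-x^\circ)\rangle-\sqrt{L_0L_1}\,\langle u^\circ,x\rangle .$$
Then $\varphi\in\mathcal F_{L_0,L_1}$, and $x^\circ$ minimizes $\varphi$ over $E\times\{0\}$. By construction, $\varphi'(0)\in V_0$ and $\Sigma V_k\subset V_k$. Thus $\varphi'(V_k)\subset V_k$.

For a linear isometry $U:\mathcal H\to\mathbb R^n$, let $h$ be the indicator function of $U(E\times\{0\})$, and let
$$f(x)=\varphi(U^\top x)+\tfrac{L_0}2\|x-UU^\top x\|^2-\tfrac\mu2\|x\|^2,\qquad x_0=0 .$$
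Then $f\in\mathcal F_{0,L}$, $F$ is $L_0$-strongly convex, $x_\star=Ux^\circ$ and $R=1$.

*The answers.* Consider a query with $U^\top p,\,U^\top\ell\in V_k$, where $k<N$. Write $m=m(\lambda)$, $M=M(\lambda)$, $\bar m=\sqrt{mM}$ and $\omega=-\ell-\mu p$. Decompose
$$U^\top(\omega+\bar mp)=(p_1,p_2)+\alpha\mathbf n_k,\qquad p_1,p_2\in E_k,$$
and put $j=\alpha/\sqrt{2(1-r^2)}$. Answer with $(x,\,u+\mu x)$, where
$$x=\bar m^{-1}U(p_1+j\mathbf e_k,\,0),\qquad u=U(0,\,p_2+j\mathbf e_k)+(I-UU^\top)(\omega+\bar mp).$$
The point $x$ is feasible and $u$ is orthogonal to the feasible subspace, so $\epsilon=0$. With $d=p-x$ and $e=u-\omega$,
$$\|e-\bar md\|^2=\|j(\mathbf e_k,\mathbf e_k)-\alpha\mathbf n_k\|^2=2j^2-\alpha^2=2j^2r^2 .$$
The vector $(-\mathbf e_k,\mathbf e_k)$ is orthogonal to $V_k$. Hence the component of $e+\bar md$ along the unit vector $U(-\mathbf e_k,\mathbf e_k)/\sqrt2$ is $\sqrt2\,j$. It follows that $\|e-\bar md\|\le r\|e+\bar md\|$, that is,
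$$\|e\|^2+mM\|d\|^2\le\frac{1+\chi}{\sqrt\chi}\,\bar m\,\langle d,e\rangle .$$
Since $m/M\le\chi$, we have $\frac{1+\chi}{\sqrt\chi}\bar m\le m+M$. Thus $S_{m,M}(d,e)\ge0$, and the answer is valid by (3).

*The choice of $U$.* Fix $U$ on $V_0$ and run the method. When query number $k+1$ arrives, define $U$ on $Y_k$. Choose its image orthogonal to $UV_k$ and to every vector submitted so far, including the current $p$ and $\ell$. At the end, define $U$ on $Y_N$ in the same way, with image also orthogonal to $\hat x$. This is possible because $\dim\mathcal H\le2N+4$ and the method produces at most $2N+N'+1$ vectors.

Every vector $y$ submitted while $U$ is defined only on $V_k$ then satisfies $U^\top y\in V_k$. So $f(y)$ and $f'(y)$ depend only on $U|_{V_k}$, and the answer to query $k+1$ depends only on $U|_{V_{k+1}}$. All responses can therefore be given during the run, and they agree with the final problem.

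Finally, $U^\top\hat x\in V_N$. If $F(\hat x)<\infty$, then $U^\top\hat x\in V_N\cap(E\times\{0\})=E_N\times\{0\}$. Hence $\|\hat x-x_\star\|\ge\|\mathbf b^N\|=\rho^N$, and strong convexity completes the proof. ∎

## 5 An optimal accelerated hybrid proximal extragradient method

When $f=0$ and $\zeta=0$, (2) with $\xi=0$ is the criterion of the accelerated hybrid proximal extragradient method of [3], in the form given in [1, Section 5]. For small $\lambda\mu$, the factor proved in [1] is about $1-\sqrt{2\lambda\mu/(1+\sigma)}$. The optimal exponent is $\sqrt2$ times larger.

**Corollary 12.** *Let $f=0$, $\zeta=0$ and $\mu>0$, and fix $\lambda$. Suppose that $\sigma\le4/5$ or $\sqrt{\lambda\mu}\le2\gamma$. Then the best worst-case objective gap after $N$ queries, for $R\le1$, is*
$$\Theta\bigg(\Big(1-\sqrt{\tfrac{\lambda\mu}{1+\sigma+\lambda\mu}}\Big)^{2N}\bigg).$$

*Proof.* Let $\theta=\sqrt{\mu/M(\lambda)}\le\sqrt{\lambda\mu}$ and $T=\theta/(2-\theta)$. Under either assumption, (15) gives $T\le\chi(\lambda)$. Since $f=0$, we may choose $L$ so that $q=T$. Then $q\le\chi(\lambda)$ and $\rho_\star=1-\theta$, so Corollary 8 gives the upper bound. The second construction in the proof of Theorem 10 has $f=0$ and gives the lower bound. ∎

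## 6 Conclusion

Under the relative error criterion of [1], the optimal linear rate is the largest of three factors. They come from the gradient oracle, from the proximal step size, and from the interaction between conditioning and errors. A method that corrects a primal and a dual estimate at each half-step attains this rate.

Some questions remain open. When both $s>4/5$ and $q>\chi(\lambda)$, our upper and lower rates may differ. For $\mu=0$ and $s>1/3$, the leading constant is determined only up to a universal factor. We have not optimized the constants in front of the absolute errors, and we do not know whether the same guarantees hold with backtracking on $L$.
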